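# A Proof via Reflection of the Projection Bound for the Symmetric Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadley, Rendl and Wolkowicz gave an eigenvalue lower bound for the quadratic assignment problem QAP with real symmetric matrices $A,B$ and an arbitrary linear term. We give a short, self-contained proof of this bound. A single trace identity for the matrix $I-\tau ww^t$ is applied twice. When this matrix is a projection, the identity yields the linear and constant terms of the bound. When it is a reflection, the identity yields the eigenvalue inequality that the original proof quotes. Nothing beyond the spectral theorem is assumed.

**Key Words:** quadratic assignment problem, projection bound, trace inequality, Householder reflection.

## 1 Introduction

Let $A,B,C$ be real $n\times n$ matrices, where $n\ge 2$ and $A,B$ are symmetric. The symmetric *Quadratic Assignment Problem* asks for the minimum $QAP(A,B,C)$ of

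$$f(X)=\operatorname{tr}\,(AXB+C)X^t$$

over the permutation matrices $X$. The minimum of $\operatorname{tr}CX^t$ over the same set is a *Linear Assignment Problem*, whose value is written $LAP(C)$.

Finke, Burkard and Rendl [5] and Rendl and Wolkowicz [13] bounded the quadratic part of $f$ by letting $X$ range over all orthogonal matrices. Hadley, Rendl and Wolkowicz [6, Theorem 4.1] also took into account that permutation matrices fix the vector of ones, and obtained the *projection bound*. Anstreicher and Brixius [1] later strengthened it by convex quadratic programming.

The proof in [6] has two unrelated parts. First, the matrices with unit row and column sums are parametrized, the problem is rewritten in the new variable, and its linear term is translated back to $X$. Second, an eigenvalue inequality for the trace of a product is quoted from [13]. This inequality is a symmetric version of von Neumann's trace inequality [11], see [8, 10, 12]. Its usual proofs rest on Birkhoff's theorem, on optimality conditions or duality, or on summation by parts.

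In this note both parts come from one identity, obtained by multiplying out two factors $I-\tau ww^t$. The main observation is that an eigenvector can be replaced by its negative. For a suitable choice of sign, the reflection that exchanges opposite extreme eigenvectors of two symmetric matrices does not increase the trace of their product.

Section 2 contains the identity and its application to reflections. Section 3 applies it to a projection, and Section 4 adds up the bound. Section 5 compares the argument with earlier ones.

## 2 Orthogonal relaxation by reflections

We keep the notation of [6]. The vector of eigenvalues of a symmetric matrix $M$, with multiplicities, is $\lambda(M)$. The vector of $n$ ones is $u$, and

$$r(M):=Mu,\qquad s(M):=u^tMu .$$

For two vectors of equal length, the *minimal scalar product* is

$$\langle a,b\rangle_-:=\min\Big\{\sum_i a_ib_{\pi(i)}:\ \pi \text{ a permutation}\Big\}.$$

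**Lemma 2.1** *Let $S,T$ be real symmetric $m\times m$ matrices, $w\in\mathbb R^m$, $\tau\in\mathbb R$ and $R=I-\tau ww^t$. Then*

$$\operatorname{tr}SRTR=\operatorname{tr}ST-2\tau\,w^tSTw+\tau^2(w^tSw)(w^tTw).\tag{2.1}$$

**Proof.** Multiply out, and use $\operatorname{tr}Mww^t=w^tMw$ and $w^tTSw=w^tSTw$. $\square$

The next statement is the classical inequality behind the orthogonal relaxation.

**Theorem 2.1** *Real symmetric $m\times m$ matrices $S,T$ satisfy*

$$\operatorname{tr}ST\ \ge\ \langle\lambda(S),\lambda(T)\rangle_- .$$

**Proof.** We use induction on $m$, the case $m=1$ being an equality. Adding $cI$ to $S$ adds $c\operatorname{tr}T$ to both sides, and likewise with $S$ and $T$ interchanged. So we may assume that the smallest eigenvalue of $S$ and the largest eigenvalue of $T$ are $0$. Then $S$ is positive semidefinite and $T$ is negative semidefinite.

Take unit vectors $p,q$ with $Sp=Tq=0$, and choose the sign of $q$ so that $q^tSTp\le0$. For $w=p-q$ we have

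$$w^tSTw=-q^tSTp\ge0,\qquad (w^tSw)(w^tTw)\le0 .$$

Let $R=I-\tau ww^t$ with $\tau=2/w^tw$, or $\tau=0$ if $w=0$. Then (2.1) gives $\operatorname{tr}ST\ge\operatorname{tr}SRTR$.

The matrix $R$ is symmetric and orthogonal, and $Rp=q$ because $w^tw=2w^tp$. Thus $RTR$ has the eigenvalues of $T$, and $RTRp=0=Sp$. In an orthonormal basis beginning with $p$, the symmetric matrices $S$ and $RTR$ therefore become $\operatorname{diag}(0,S_1)$ and $\operatorname{diag}(0,T_1)$. By induction,

$$\operatorname{tr}ST\ \ge\ \operatorname{tr}S_1T_1\ \ge\ \langle\lambda(S_1),\lambda(T_1)\rangle_-\ \ge\ \langle\lambda(S),\lambda(T)\rangle_- ,$$

where the last step extends an optimal pairing by matching the two zeros. $\square$

## 3 Projection of the objective function

Let $V$ be any $n\times(n-1)$ matrix whose columns are an orthonormal basis of $\{u\}^\perp$, so that $VV^t=I-\frac1nuu^t$. Put

$$\hat A:=V^tAV,\qquad \hat B:=V^tBV,\qquad D:=\frac2n\,r(A)r(B)^t+C .$$

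**Lemma 3.1** *Let $X$ be orthogonal with $Xu=u$. Then $\hat B_X:=V^tXBX^tV$ has the same eigenvalues as $\hat B$, and*

$$f(X)=\operatorname{tr}\hat A\hat B_X+\operatorname{tr}DX^t-\frac{s(A)s(B)}{n^2}.\tag{3.1}$$

**Proof.** Since $X^tu=u$, the columns of $X^tV$ are another orthonormal basis of $\{u\}^\perp$. Hence $X^tV=VU$ with $U$ orthogonal, and $\hat B_X=U^t\hat BU$.

Apply (2.1) with $S=A$, $T=XBX^t$, $w=u$ and $\tau=1/n$. Here $R=VV^t$, $Tu=Xr(B)$ and $u^tTu=s(B)$, so

$$\operatorname{tr}\hat A\hat B_X=\operatorname{tr}AXBX^t-\frac2n\,r(A)^tXr(B)+\frac{s(A)s(B)}{n^2}.$$

As $r(A)^tXr(B)=\operatorname{tr}r(A)r(B)^tX^t$, this is (3.1). $\square$

## 4 The bound derived from the projection

**Theorem 4.1** (Hadley, Rendl and Wolkowicz [6]) *Let $A,B,C$ be real $n\times n$ matrices, $n\ge2$, with $A$ and $B$ symmetric. Then*

$$QAP(A,B,C)\ \ge\ \langle\lambda(\hat A),\lambda(\hat B)\rangle_-+LAP(D)-\frac{s(A)s(B)}{n^2}.$$

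**Proof.** Every permutation matrix $X$ satisfies (3.1). The first term there is at least $\langle\lambda(\hat A),\lambda(\hat B)\rangle_-$ by Theorem 2.1, and the second is at least $LAP(D)$. $\square$

The two special cases treated in [6, Corollaries 4.1 and 4.2] can also be read off from (3.1).

**Corollary 4.1** *In Theorem 4.1 let $C=0$. Then $LAP(D)=\frac2n\langle r(A),r(B)\rangle_-$. If in addition $u$ is an eigenvector of $A$, the bound equals*

$$\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\frac{s(A)s(B)}{n^2},$$

*and this is the minimum of $f$ over the orthogonal matrices $X$ with $Xu=u$.*

**Proof.** We have $\operatorname{tr}DX^t=\frac2n\,r(A)^tXr(B)$, which gives the first claim. If $u$ is an eigenvector of $A$, then $r(A)=\frac{s(A)}{n}u$. So $\operatorname{tr}DX^t=2s(A)s(B)/n^2$ for all orthogonal $X$ with $Xu=u$, and the stated value is a lower bound on this set by (3.1) and Theorem 2.1.

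Choose orthogonal $P,Q$ such that $P^t\hat AP$ and $Q^t\hat BQ$ are diagonal, with their entries in an order that realizes the minimal scalar product. The matrix $X=\frac1nuu^t+VPQ^tV^t$ is orthogonal and fixes $u$. It attains the bound, since $\operatorname{tr}\hat A\hat B_X=\operatorname{tr}(P^t\hat AP)(Q^t\hat BQ)$. $\square$

## 5 Comparison and Discussion

No proof of Theorem 4.1 can avoid Theorem 2.1. Given symmetric $S,T$ of order $n-1$, take $A=VSV^t$, $B=VTV^t$ and $C=0$. Then $D=0$ and $s(A)=0$, and Theorem 4.1 gives $\operatorname{tr}ST=f(I)\ge\langle\lambda(S),\lambda(T)\rangle_-$. A comparison of proofs must therefore count both the projection step and the eigenvalue inequality.

*The projection step.* Formula (3.1) is the objective function (3.4) of [6], written in the original variable. Chen and Xia [4, (1.3)] give a compact block matrix derivation of the reduction in [6]. Their linear term is again expressed in the reduced variable, so it must be translated back before $LAP(D)$ appears. Lemma 3.1 needs neither the parametrization nor the translation. Expanding with the centering matrix $I-\frac1nuu^t$ is a familiar device. Wolff [14] uses it for the traveling salesman problem, where the linear term is constant.

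*The eigenvalue inequality.* The earlier proofs known to us fall into three groups.

a) The squared scalar products of two eigenbases form a doubly stochastic matrix, to which Birkhoff's theorem is applied [5, 8].

b) The trace is minimized over the orthogonal group, using Lagrange multipliers [13] or semidefinite duality [2].

c) Summation by parts reduces the claim to estimates for projections. The most concise version we know is that of Bourin and Zhang [3, Corollary 3.8 and Lemma 3.10]. They shift both matrices, rotate one so that the ordered eigenbases agree, decompose both into nested projections, and estimate each pair of projections.

The proof in Section 2 uses no result on polytopes, no calculus, no duality and no decomposition into projections. Each step involves one eigenvector of each matrix and the signs of two numbers. Taken alone, it is comparable in length to c). Within the proof of Theorem 4.1, however, c) is a second calculation in addition to the projection step, whereas the reflection argument reuses the identity that this step already requires. The whole proof thus reduces to the expansion (2.1), a choice of sign and an induction.

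Several ingredients are borrowed. The matrix $R$ in Theorem 2.1 is Householder's reflection [9], and splitting off an eigenvector is standard deflation. Shifting by multiples of $I$ is also standard, see [3]. The induction is modelled on the exchange proof of the rearrangement inequality for real numbers [7, Chapter X], with a reflection in place of a transposition. What we add is the sign condition $q^tSTp\le0$, which makes the exchange valid for matrices that do not commute, and the use of (2.1) for both parts of the bound. We know of no earlier source for this exchange step, although the literature on the trace inequality is too large to rule one out.
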